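# Mixed-Criticality Jobs under Base and Additional Fees: An Asymptotic Approximation Scheme for Any Number of Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheduling of non-preemptive mixed-criticality ("F-shaped") jobs on $m$ machines, where machine $i$ is billed for the larger of a base time $c_i$ and the time at which it finishes. This problem contains both base and additional fee scheduling and uni-processor match-up scheduling. For the latter, the best ratio known with $L$ criticality levels is $\lceil L/2\rceil(1+\epsilon)$.

We give a randomized polynomial-time algorithm with expected total bill $\mathrm{OPT}+O(\mathrm{OPT}^{12/13}p_{\max}^{1/13})$, where $p_{\max}$ is the largest processing time. The hidden constant and the degree of the polynomial are absolute, so this is a randomized asymptotic fully polynomial approximation scheme with $L$ part of the input. We deduce a randomized $(2+\epsilon)$-approximation for all instances and every fixed $\epsilon>0$.

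## 1 Introduction

A rented machine is often billed for a minimum period, with any further time billed on top. Hsieh, Kao, Liu and Wang [9] formalize this as *Base and Additional Fee* (BAF) job scheduling, and apply it to mixed-criticality systems. Their work thus has two models: ordinary jobs on many rented machines, and mixed-criticality jobs on one machine.

We ask what happens when the jobs sent to the rented machines are themselves of mixed criticality. Writing $C_i$ for the worst-case finishing time of machine $i$, the goal is to minimize
$$\sum_{i=1}^m\max\{c_i,C_i\}.$$
We call this problem MC-BAF. To our knowledge it has not been studied. We show that the loss of an efficient algorithm can be bounded in terms of a single quantity, the length of the longest job relative to the total bill.

**Non-Preemptive Mixed-Criticality Scheduling.** In the match-up model of Hanzálek, Tunys and Šůcha [8], a job has one processing time for each level up to its own criticality. These times increase with the level, which gives the job an F shape, and two jobs on a machine must not overlap at any level.

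Minimizing the makespan on one machine is the case $m=1$, $c_1=0$ of MC-BAF. It is strongly NP-hard already for two levels [8]. With $L$ levels, Novák, Šůcha and Hanzálek [15] gave an $L$-approximation. Hsieh et al. [9] improved the ratio to $\lceil L/2\rceil(1+\epsilon)$ by solving pairs of consecutive levels as BAF instances.

Both analyses compare the output with the optimum for one or two heights. Such lower bounds stay weak even when all jobs are short. For each $\ell\le L$, take $K^\ell$ jobs of height $\ell$, with processing time $K^{-\ell}$ at level $\ell$ and negligible times below it. The jobs of any two heights fit into time $2$. However, no job can start inside the top interval of a lower job. The top intervals therefore become pairwise disjoint once the first $1/K$ fraction of each is removed, and $\mathrm{OPT}\ge L(1-1/K)$.

**Further Related Works.** BAF is the case $L=1$ of our problem. It is also known as extensible bin packing with unequal bin sizes [3], for which Epstein and Tassa [6] gave a PTAS and Levin [12] an efficient PTAS. Coffman and Lueker [2] gave an asymptotic fully polynomial scheme for equal bins. For triangular jobs on one machine, Dürr et al. [5] gave a quasi-polynomial scheme.

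The closest guarantee in form is that of Buchsbaum et al. [1] for dynamic storage allocation. They show that the optimum approaches the maximum load when the items are small, and obtain ratio $2+\epsilon$ by treating large items separately. We borrow this last step. Their first step has no direct analogue here, since every level in the example above has load about $1$.

**Our Results and Discussion.** Both $L$ and $m$ are part of the input. We show that

1. a randomized polynomial-time algorithm achieves expected cost $\mathrm{OPT}+O(\mathrm{OPT}^{12/13}p_{\max}^{1/13})$ for MC-BAF (Theorem 7), and
2. for every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieves expected cost at most $(2+\epsilon)\mathrm{OPT}$ (Theorem 12).

On one machine, the first result lowers the asymptotic ratio from about $L/2$ to $1$, and the second improves the absolute ratio for every $L\ge5$. If every job fits into every base period, the first result gives ratio $1+O(m^{-1/13})$. The fee objective matters here: approximating $\max_iC_i$ within a factor below $6/5$ is NP-hard (Proposition 13). We do not obtain a PTAS for instances in which $p_{\max}$ is comparable to $\mathrm{OPT}$.

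We read a schedule level by level, as a process in which jobs take blocks of time from a stock and later return them glued together. This extends the covering blocks used for two and three levels in [15]. The process has a configuration LP in the style of Karmarkar and Karp [10].

Two difficulties arise in rounding this LP. First, a block may be reused at many levels, so rounding its length after each use accumulates error. We round without bias, as in approximate counting [14], and control the error with a quadratic potential. Second, independent rounding can overdraw the stock at some level, and a union bound over the levels would bring $L$ back. We instead switch a job to a deterministic rule whenever the higher jobs have overdrawn. Each job is unlikely to be switched, and the resulting bound on the blocks in use holds at all levels with certainty.

**Organization of this Paper.** Section 2 defines the problem, and Section 3 introduces the block process. Section 4 presents the asymptotic scheme. Section 5 treats long jobs and the makespan objective. Four technical lemmas are proved in Appendix A.

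## 2 Problem Definition and Notations

An instance of MC-BAF is a tuple $\Psi=(J,M,h,p,c)$. Each job $j\in J$ has a height $h(j)\in\{1,\dots,L\}$ and rational processing times $0<p(j,1)\le\dots\le p(j,h(j))$. Each of the $m\ge1$ machines $i\in M$ has a rational base time $c_i\ge0$. Let $p_{\max}:=\max_jp(j,h(j))$.

A schedule $\sigma$ gives each job a machine and a starting time $\sigma(j)\ge0$. For distinct jobs $j,j'$ on one machine and each $\ell\le\min\{h(j),h(j')\}$, the intervals
$$[\sigma(j),\sigma(j)+p(j,\ell))\quad\text{and}\quad[\sigma(j'),\sigma(j')+p(j',\ell))$$
must be disjoint. The makespan $C_i$ of machine $i$ is the largest value of $\sigma(j)+p(j,h(j))$ among its jobs, or $0$ if it has none. Its *working time* is $\max\{c_i,C_i\}$. The cost $T(\sigma)$ is the total working time, and $\mathrm{OPT}$ is the minimum cost.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\mathbf 1[\cdot]$ for an indicator. Randomized algorithms may sample from explicit rational distributions.

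## 3 From Schedules to Blocks

We first remove the machines. As in [9], a machine is replaced by jobs of top criticality.

Fix $\tau\in(0,\infty]$ and $u>0$. Cut each interval $[0,c_i)$ into *pieces* at the multiples of $\tau$. The one-machine instance $J^+$ consists of

- the jobs of $J$, with every processing time increased by $u$, and
- for each piece of length $c$, a *fee job* of height $L+1$, with processing time $c+u$ at level $L+1$ and $u$ below it.

Let $n:=|J^+|$. This number does not depend on $u$.

**Lemma 1** (Section A.1).

*(a) A schedule for $J^+$ of makespan $Z$ can be converted in polynomial time into a schedule for $\Psi$ of cost at most $Z$.*

*(b) $J^+$ can be partitioned into groups, each with its own one-machine schedule, such that every makespan is at most $\tau+p_{\max}+nu$ and the makespans sum to at most $(1+p_{\max}/\tau)\mathrm{OPT}+nu$.*

Now consider any one-machine instance. Number its jobs $1,\dots,N$ by non-decreasing height, and put $p_j(t):=p(j,h(t))$ for $t\le j$. Starting times are feasible exactly when, for every $t$, the intervals $[\sigma(j),\sigma(j)+p_j(t))$ with $j\ge t$ are disjoint.

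A *play* has rounds $t=1,\dots,N$. Every job owns a *block*, initially of length $0$. There is also a *stock* of unowned blocks, initially empty. In round $t$ we may *buy* blocks of any length for the stock, and any job $j\ge t$ may *take* blocks from the stock, gluing each to the right end of its own. Then job $t$ *retires*, and its block goes to the stock. Blocks are never cut.

The cost of a play is the total length bought. The play is *valid* if, for every $t$, each job $j\ge t$ owns length at least $p_j(t)$ just before $t$ retires. It is *simple* if each job takes one newly bought block in round $1$, and every other move has the following form: in round $t+1$, some job, called the *parent* of $t$, takes the block of $t$.

**Lemma 2.**

*(a) A valid play of cost $Z$ yields a schedule of makespan at most $Z$.*

*(b) Suppose the jobs are partitioned into groups that have schedules of makespans $Z_1,\dots,Z_g$. Then there is a valid simple play of cost at most $\sum_kZ_k$ in which no block is longer than $\max_kZ_k$.*

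*Proof.* (a) Lay the final blocks side by side in $[0,Z)$. Every block that ever existed then occupies an interval. Start each job at the left end of its block. In round $t$, the blocks of the jobs $j\ge t$ are disjoint and have lengths at least $p_j(t)$, so the schedule is feasible.

(b) In round $t$, let job $j\ge t$ own the interval from $\sigma(j)$ to the next starting time of a job $j'\ge t$ of its group. If there is no such job, extend the interval to the makespan of the group. By feasibility, this interval has length at least $p_j(t)$. When $t$ retires, its interval passes to the nearest job $j>t$ on its left in the group, if there is one. $\square$

## 4 An Asymptotic Approximation Scheme

We develop three components: a linear program, a bound on the error caused by rounding block lengths, and a rounding procedure for intervals. The algorithm and its analysis follow.

Let $\epsilon_0$ be a sufficiently small absolute constant and let $\epsilon\le\epsilon_0$, both powers of two. Scale $\Psi$ so that $p_{\max}=\epsilon^{13}$. We will later choose $\epsilon$ so that $\mathrm{OPT}=\Theta(1)$ after scaling. Put
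$$\Delta:=\epsilon^{12},\qquad\tau:=\Delta/4,\qquad R:=3/\epsilon,$$
and let $u$ be the largest power of two with $nu\le\epsilon^{13}$.

Build $J^+$ and sort it by height. Directly after each job, insert an *auxiliary* job of the same height with all processing times $u$. There are now $N=2n$ jobs, and those of $J^+$ have odd numbers. Let $q_j(t):=(1-2\epsilon)p_j(t)$.

**Classes.** For each power of two $v$ with $u\le v<\Delta$, let $g(v)$ be the largest power of two not exceeding $v^{5/4}$. The multiples of $g(v)$ in $[v,2v]$, over all such $v$, are called *classes*.

All classes are multiples of $u^2$, and consecutive classes $y<y'$ satisfy $y'-y\le y^{5/4}\le\epsilon^3y$. At most $2v^{-1/4}$ classes lie in $[v,2v)$. Summing geometric series gives
$$\#\{\text{classes }y\ge x\}=O(x^{-1/4}),\qquad\sum_yy^{1/3}=O(\epsilon),\qquad\sum_yy\le1.\tag{1}$$

For $s\in[u,\Delta]$, let $\langle s\rangle$ denote the random rounding of $s$ to the nearest class below or above it, with mean $s$. A class is rounded to itself.

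**Configurations.** A *configuration* of job $j$ is a sequence of *requests* $(t_1,z_1),\dots,(t_k,z_k)$, with rounds $1\le t_1\le\dots\le t_k\le j$ and classes $z_i$, such that

- (C1) $\sum_{i:t_i\le t}z_i\ge q_j(t)$ for all $t\le j$;
- (C2) $z_i\ge(\epsilon/2)(z_1+\dots+z_{i-1})$ for all $i$;
- (C3) $z_1+\dots+z_k\le\Delta$.

The first request of largest class is the *main* request, and the others are *secondary*. For a random configuration $\Gamma_j$ of job $j$, we use the following notation.

- $(a_j,y_j)$ is the main request.
- $s_j$ is the sum of all requested classes, and $r_j:=s_j-y_j$.
- $o_j:=\langle s_j\rangle$ is the class that the job returns. Note that $o_j\ge y_j$.
- $\nu_j(y,t)$ is the number of requests for class $y$ in rounds up to $t$.

By (C2), no class is requested more than $R$ times, and $s_j\le Ry_j$. By (C1),
$$q_j(t)\le r_j\ \text{ for }t<a_j,\qquad q_j(j)\le r_j+y_j.\tag{2}$$

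**The Linear Program.** We choose a distribution of $\Gamma_j$ for each job, and an amount $b_y\ge0$ to buy of each class:
$$\text{minimize }\sum_yy\,b_y\quad\text{subject to}\quad\sum_j\mathbb E\,\nu_j(y,t)\le b_y+\sum_{j<t}\Pr[o_j=y]\quad\text{for all }y\text{ and }1\le t\le N+1.\tag{LP}$$

This program can be solved in time polynomial in the input size and $1/u$. For job $j$, form an acyclic network on the pairs $(t,s)$, where $1\le t\le j+1$ and $s\in[0,\Delta]$ is a multiple of $u^2$. For $t\le j$, include an arc $(t,s)\to(t,s+y)$ for each class $y$ with $\epsilon s/2\le y\le\Delta-s$. Also include an arc $(t,s)\to(t+1,s)$ if $s\ge q_j(t)$. The configurations are exactly the paths from $(1,0)$ to layer $j+1$. All terms of (LP) are linear in the corresponding unit flows, and a path decomposition recovers the distributions.

To separate permanent changes of the stock from temporary ones, define
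$$A_j(y,t):=\#\{\text{secondary requests for }y\text{ in rounds}\le t\}+\mathbf 1[j<t,\ y_j=y<o_j],$$
$$B_j(y,t):=\mathbf 1[j<t,\ y_j<y=o_j].$$
Both are non-decreasing in $t$ and take values in $[0,R]$. Checking the cases $t\le j$ and $t>j$ gives
$$\nu_j(y,t)-\mathbf 1[j<t,\ o_j=y]=A_j(y,t)-B_j(y,t)+\mathbf 1[y_j=y,\ a_j\le t\le j].\tag{3}$$
Let $\mu(y,t):=\sum_j\Pr[y_j=y,\ a_j\le t\le j]$. The constraints of (LP) then read
$$\sum_j\mathbb E[A_j(y,t)-B_j(y,t)]+\mu(y,t)\le b_y.\tag{4}$$

The next lemma expresses the fact that blocks only grow.

**Lemma 3** (Section A.2). *Every feasible solution of (LP) with value $Z$ satisfies the following.*

*(a) $\sum_yy\,\mu(y,t)\le Z$ for all $t$.*

*(b) $\sum_j\mathbb E[s_j^{1/4}r_j]\le7\epsilon^3Z$.*

*(c) $\sum_j\mathbb EB_j(y,N+1)\le Z/y$ and $\sum_j\mathbb EA_j(y,N+1)\le2Z/y$ for all $y$.*

**Labelled Plays.** Our second component links classes with true lengths. A *labelled play* is a random play in which each block in the stock carries a class as its *label*, according to two rules.

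- A bought block of length $x$ gets a label within $\epsilon^3x$ of $x$.
- Suppose job $j$ retires with length $x_j$, and the labels it has taken sum to $s_j\in[u,\Delta]$. Its block gets the label $\langle s_j\rangle$, using fresh randomness. If this label differs from $x_j$ by more than $\epsilon x_j$, the block is *spoiled* and is never taken.

Thus every block that is taken has a label within a factor $1\pm\epsilon$ of its length. As before, $r_j$ denotes $s_j$ minus the largest label taken by $j$.

**Lemma 4.** *In a labelled play, let $P$ be the expected length bought and $S$ the expected total length of spoiled blocks. Then*
$$S\le\epsilon^4P+2\epsilon^{-2}\sum_j\mathbb E[s_j^{1/4}r_j].$$

*Proof.* Regard an owned block as labelled with the sum of the labels taken so far. Let $\Phi$ be the sum of $(\text{label}-\text{length})^2/\text{length}$ over all nonempty blocks, including spoiled ones. By the Cauchy–Schwarz inequality, gluing does not increase $\Phi$. Buying length $x$ adds at most $\epsilon^6x$.

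The retirement of $j$ adds $\operatorname{Var}\langle s_j\rangle/x_j$ in conditional expectation. Let $s^-\le s_j\le s^+$ be the classes nearest to $s_j$. The largest label taken by $j$ is a class not exceeding $s_j$, so $s_j-s^-\le r_j$. Hence
$$\operatorname{Var}\langle s_j\rangle=(s_j-s^-)(s^+-s_j)\le r_js_j^{5/4}.$$
Since $s_j\le2x_j$, the expected increase is at most $2s_j^{1/4}r_j$. At the end, a spoiled block of length $x$ contributes at least $\epsilon^2x$ to $\Phi$. $\square$

We use Lemma 4 twice. The first use shows that (LP) is nearly a relaxation.

**Lemma 5.** *(LP) has a feasible solution of value at most $(1+O(\epsilon))\mathrm{OPT}+O(\epsilon)$.*

*Proof.* Lemmas 1(b) and 2(b) give a valid simple play for $J^+$. We turn it into a play for all $N$ jobs in which no job takes a relatively tiny block.

In round $1$, each odd job takes the same new block as before, and each auxiliary job takes a new block of length $u$. Each odd job may also have one *pending* block waiting in the stock. When an odd job $t$ with parent $j$ retires, we do the following.

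- In round $t+1$, the auxiliary job $t+1$ takes the block of $t$ and the pending blocks of $t$ and $j$, where they exist, in non-decreasing order of length. On retirement, its block becomes the pending block of $j$.
- In round $t+2$, job $j$ takes its pending block if that block is at least $\epsilon$ times as long as its own.

By induction, in each odd round the own and pending blocks of an odd job together have the length that it owns in the simple play, plus at most $nu$. Also, $p_j(t+1)=p_j(t)$ for odd $t<j$. The new play therefore has these properties.

1. Job $j$ owns length at least $p_j(t)/(1+\epsilon)$ in round $t$.
2. Every block taken is at least $\epsilon$ times as long as the current block of the taker. For an auxiliary job, this holds because it takes at most four blocks, in non-decreasing order.
3. Every nonempty block has length between $u$ and $\tau+p_{\max}+2nu\le\Delta/2$.
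4. The cost $W$ is at most $(1+4\epsilon)\mathrm{OPT}+2nu$.

Now label this play. A bought block gets the smallest class that is at least its length. When a block is spoiled, buy a substitute of the same length and use it instead.

By properties 1–3, the rounds and labels of the blocks taken by job $j$ satisfy (C1)–(C3). They thus form a random configuration $\Gamma_j$. Let $b_y$ be the expected number of bought blocks with label $y$, including substitutes. Every block taken was bought or returned earlier, so the constraints of (LP) hold.

Let $Z$ be the value of this solution. Then $Z\le(1+\epsilon^3)(W+S)$. Lemmas 4 and 3(b) give $S\le\epsilon^4(W+S)+14\epsilon Z$. Hence $Z\le(1+O(\epsilon))W$. $\square$

**Rounding Intervals.** The third component applies the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [13] to intervals with several colours; see also [4].

**Lemma 6** (Section A.3). *Suppose each job $j$ in some set has an interval $I_j$ of rounds and a probability vector $\xi_j$ on the classes. Let $d_y$ be the number of classes that occur together with $y$ in the support of some $\xi_j$. In polynomial time we can select a class $\eta_j$ from the support of each $\xi_j$ such that, for all $y$ and $t$,*
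$$\#\{j:t\in I_j,\ \eta_j=y\}\le\sum_{j:t\in I_j}\xi_j(y)+d_y+1.$$

**The Rounding Algorithm.** Fix a feasible solution of (LP) with value $Z\le2$, and put $\theta_y:=y^{-2/3}$.

The *home class* $w_j$ of job $j$ is the smallest class that is at least $q_j(j)$. Every configuration of $j$ satisfies
$$w_j\le2s_j\le2Ry_j.\tag{5}$$
A configuration is *far* if $y_j>\sqrt{w_j}$. Let $\hat y_j:=w_j$ if $\Gamma_j$ is far, and $\hat y_j:=y_j$ otherwise. We count a configuration against both $y_j$ and $\hat y_j$, by setting
$$\lambda_j(y,t):=\mathbf 1\big[a_j\le t\le j,\ y\in\{y_j,\hat y_j\}\big].$$
By Lemma 3(a),
$$\sum_j\mathbb E\lambda_j(y,t)\le\mu(y,t)+\sum_{y'>\sqrt y}\mu(y',t)\le\mu(y,t)+\frac2{\sqrt y}\le\frac4y.\tag{6}$$

We also prepare a fallback for each job. Let $\rho_j:=\mathbb E[r_j]/w_j$. Call a configuration of positive probability *good* if it has $r_j\le\rho_j$. By Markov's inequality, $\Gamma_j$ is good with probability at least $1-w_j$. Let $\alpha_j$ be the largest value of $a_j$ among the good configurations. Let $\xi_j$ be the distribution of $\hat y_j$ conditioned on $\Gamma_j$ being good.

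> **Algorithm 1** Round-LP
>
> 1. Draw $\Gamma_1,\dots,\Gamma_N$ independently.
> 2. For $j=N,N-1,\dots,1$, classify job $j$ as follows. Call a class $y$ *congested at $j$* if, for some $t\le j$,
> $$\sum_{i>j,\ i\text{ not deferred}}\big(\lambda_i(y,t)-\mathbb E\lambda_i(y,t)\big)>\theta_y.$$
> Job $j$ is *deferred* if some class $y\le\sqrt{w_j}$ is congested at $j$. Otherwise, it is *diverted* if $y_j$ is congested at $j$, and *regular* if not.
> 3. Apply Lemma 6 to the deferred jobs, with $I_j=[\alpha_j,j]$ and $\xi_j$, to obtain classes $\eta_j$.
> 4. Run the following play.
>    - A regular job takes blocks with the labels, and in the rounds, given by $\Gamma_j$. It returns its block with label $o_j$.
>    - A diverted job takes a new *private* block of length $r_j$ in round $1$. It *borrows* a block with label $w_j$ in round $a_j$.
>    - A deferred job takes a new private block of length $\rho_j$ in round $1$. It borrows a block with label $\eta_j$ in round $\alpha_j$.
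>    - A borrower returns its block with the label it borrowed.
>    - If label $y$ is needed and the stock has no unspoiled block with that label, buy a block of length and label $y$. If a block with label $y$ is spoiled, buy a substitute of length and label $y$.
> 5. Multiply all lengths by $(1+\epsilon)/(1-2\epsilon)$, and return the schedule given by Lemma 2(a).

Whenever we compare a length with a label, we leave out all private blocks glued into it. This only underestimates the length. Under this convention a borrowed block comes back unchanged, so Lemma 4 applies to the regular jobs as if borrowed blocks had stayed in the stock.

### 4.1 Analysis of Algorithm 1

The aim of this section is the following theorem.

**Theorem 7.** *There is a randomized polynomial-time algorithm that, for every instance of MC-BAF, computes a schedule $\sigma$ with*
$$\mathbb E\,T(\sigma)\le\mathrm{OPT}+O\big(\mathrm{OPT}^{12/13}p_{\max}^{1/13}\big).$$
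*In particular, $\mathbb E\,T(\sigma)\le(1+\delta)\mathrm{OPT}+O(\delta^{-12})\,p_{\max}$ for all $\delta>0$ simultaneously.*

We will derive it from Lemma 5 and the next lemma.

**Lemma 8.** *Given a feasible solution of (LP) with value $Z\le2$, Algorithm 1 returns a feasible schedule with expected makespan at most $Z+O(\epsilon)$.*

The proof uses a concentration bound that does not depend on the number of rounds.

**Lemma 9** (Section A.4). *Fix a class $y$ and independent random variables $\omega_1,\dots,\omega_k$. Let $X_i$ be a non-decreasing function from an interval of rounds to $[0,R]$, determined by $\omega_i$. Suppose that $\sum_i\mathbb EX_i(t)\le4/y$ for all $t$. Let $\chi_i\in\{0,1\}$ be determined by $\omega_1,\dots,\omega_{i-1}$, and put*
$$D:=\max_t\Big|\sum_i\chi_i\big(X_i(t)-\mathbb EX_i(t)\big)\Big|.$$
*Then $\Pr[D>\theta_y]\le y^7$ and $\mathbb ED\le2\theta_y$.*

For the analysis, we draw $o_j$ for the non-regular jobs as well. The pairs $(\Gamma_j,o_j)$ are then independent. We first show that each job is very likely to be regular.

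**Lemma 10.** *Conditioned on any value of $(\Gamma_j,o_j)$, job $j$ is deferred with probability at most $w_j^3$, and is non-regular with probability at most $s_j^2$.*

*Proof.* Which classes are congested at $j$ depends only on $\Gamma_N,\dots,\Gamma_{j+1}$. For $i>j$, the function $\lambda_i(y,\cdot)$ is non-decreasing on the rounds $t\le j$. Apply Lemma 9 to the jobs $N,\dots,j+1$ in this order, with $\chi_i$ indicating that $i$ is not deferred. Its hypothesis holds by (6). Hence $y$ is congested at $j$ with probability at most $y^7$.

By (1), job $j$ is deferred with probability at most $\sum_{y\le\sqrt{w_j}}y^7\le w_j^3$. By (5), it is non-regular with probability at most $w_j^3+y_j^7\le9s_j^3\le s_j^2$. $\square$

A regular job *holds* class $y_j$ in the rounds $a_j,\dots,j$. A non-regular job $j$ holds the class it borrows, from the round of borrowing through round $j$. Let $H(y,t)$ be the number of jobs that hold $y$ in round $t$. The following lemma is what removes the dependence on the number of levels.

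**Lemma 11.** *In every outcome, $H(y,t)\le\mu(y,t)+O(\theta_y)$ for all $y$ and $t$.*

*Proof.* First consider the holders that are not deferred. A diverted job $i$ has a far configuration, because $y_i$ is congested at $i$ and no class up to $\sqrt{w_i}$ is. So every non-deferred holder $i$ has $\lambda_i(y,t)=1$.

Let $j$ be the smallest such holder, if there is one. Then $t\le j$, and $y$ is not congested at $j$. For regular $j$ the latter holds by definition, and for diverted $j$ it holds because $y=w_j\le\sqrt{w_j}$. The number of non-deferred holders is therefore at most
$$1+\theta_y+\sum_{i\text{ not deferred}}\mathbb E\lambda_i(y,t).\tag{7}$$

Next, let $j$ be deferred, with $t\in[\alpha_j,j]$ and $\xi_j(y)>0$. By (5) and the definition of $\hat y_j$,
$$\frac{w_j}{2R}\le y\le\sqrt{w_j}.\tag{8}$$
Every good configuration with $\hat y_j=y$ has $a_j\le\alpha_j\le t$, and hence has $\lambda_j(y,t)=1$. It follows that
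$$\xi_j(y)\le\frac{\mathbb E\lambda_j(y,t)}{1-w_j}\le(1+4Ry)\,\mathbb E\lambda_j(y,t).$$
By Lemma 6 and (6), the number of deferred holders is at most
$$\sum_{j\text{ deferred}}\mathbb E\lambda_j(y,t)+16R+d_y+1.\tag{9}$$

Since $y\le\epsilon^{12}$, we have $R\le3y^{-1/12}$. By (8), a class that shares a support with $y$ is at least $y^2/(2R)$. So (1) gives $d_y=O(R^{1/4}y^{-1/2})=O(\theta_y)$. Adding (7) and (9) and applying (6) completes the proof. $\square$

*Proof of Lemma 8.* We begin with feasibility. We claim that in each round $t\le j$, the labels taken by $j$ and its private length add up to at least $q_j(t)$.

- For a regular job, this is (C1).
- For a diverted job, it follows from (2) and $w_j\ge q_j(j)$.
- For a deferred job and $t<\alpha_j$, apply (2) to a good configuration with $a_j=\alpha_j$.
- For a deferred job and $t\ge\alpha_j$, either $\eta_j=w_j$ or $\eta_j$ is the main class of a good configuration. In both cases $\rho_j+\eta_j\ge q_j(j)$.

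A taken block with label $y$ has length at least $y/(1+\epsilon)$. The play is therefore valid after the scaling in Step 5.

It remains to bound the cost before scaling, which has three parts.

*Private blocks.* By Lemma 10, (5) and Lemma 3(b), their expected total length is at most
$$\sum_j\big(\mathbb E[s_j^2r_j]+w_j^3\rho_j\big)\le5\sum_j\mathbb E[s_j^2r_j]=O(\epsilon^3).$$

*Purchases on demand.* Fix a class $y$. The *net demand* in round $t$ is the number of blocks with label $y$ taken in rounds up to $t$, minus the number returned with that label by jobs $j<t$. Spoiled blocks are replaced at once. So the number of purchases on demand is the maximum net demand, or $0$ if this maximum is negative.

A regular job contributes the quantity (3) to the net demand. A non-regular job contributes $1$ while it holds $y$, and $0$ otherwise. Let $U_y$ be the number of non-regular jobs with $B_j(y,N+1)=1$. The net demand in round $t$ is then at most
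$$\sum_{j=1}^NA_j(y,t)-\sum_{j=1}^NB_j(y,t)+U_y+H(y,t).$$
Let $D_A$ and $D_B$ be the maximum absolute deviations, over $t$, of the two sums from their means. By (4) and Lemma 11, the number of purchases is at most
$$b_y+D_A+D_B+U_y+O(\theta_y).$$

Lemma 9 with all $\chi_i=1$, together with Lemma 3(c), gives $\mathbb ED_A,\mathbb ED_B\le2\theta_y$. If $B_j(y,N+1)=1$, then $s_j^2\le s_j/2\le o_j=y$. Lemmas 10 and 3(c) thus give $\mathbb EU_y\le y\cdot2/y=2$. By (1), the expected cost of the purchases on demand, over all classes, is at most
$$\sum_yy\big(b_y+O(\theta_y)\big)=Z+O\Big(\sum_yy^{1/3}\Big)=Z+O(\epsilon).$$

*Substitutes.* A spoiled block of length $x$ has label at most $(1+\epsilon^3)(1+\epsilon)x\le2x$. The substitutes therefore cost at most $2S$ in expectation. Lemmas 4 and 3(b) give
$$S\le\epsilon^4\big(Z+O(\epsilon)+2S\big)+14\epsilon Z,$$
so $S=O(\epsilon)$.

The three parts add up to $Z+O(\epsilon)$. Since $Z\le2$, Step 5 adds another $O(\epsilon)$. $\square$

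*Proof of Theorem 7.* If some $c_i\ge|J|p_{\max}$, it is optimal to run all jobs consecutively on machine $i$. Otherwise $p_{\max}\le\mathrm{OPT}\le(m+1)|J|p_{\max}$.

Try $\epsilon=\epsilon_0,\epsilon_0/2,\dots$, ending with the first value for which $(m+1)|J|\epsilon^{13}\le1$. For each value, scale the instance and solve (LP). If its optimum is at most $2$, run Algorithm 1, delete the auxiliary jobs, and apply Lemma 1(a). Return the best schedule found, measured in the original units. Each machine yields at most $|J|+1$ pieces, so $N$ and $1/u$ are polynomially bounded. Hence so is the running time.

Consider the largest tried $\epsilon$ for which the scaled optimum is at most $1$. This optimum exceeds $2^{-13}$ if $\epsilon<\epsilon_0$, and is at least $\epsilon_0^{13}$ if $\epsilon=\epsilon_0$. By Lemmas 5 and 8, the expected excess over $\mathrm{OPT}$ is
$$O(\epsilon)=O\big(\mathrm{OPT}^{12/13}p_{\max}^{1/13}\big).$$
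The bound on the right is homogeneous, so it also holds in the original units. The last statement of the theorem follows from $\mathrm{OPT}^{12/13}p_{\max}^{1/13}\le\delta\,\mathrm{OPT}+\delta^{-12}p_{\max}$, after dividing $\delta$ by a constant. $\square$

Since $T(\sigma)-\mathrm{OPT}\ge0$, Markov's inequality shows that the best of $k$ runs is within twice the additive bound with probability at least $1-2^{-k}$.

## 5 Long Jobs and the Makespan Objective

In this section $\epsilon$ denotes the target accuracy. Following [1], we schedule long and short jobs separately.

**Theorem 12.** *For every fixed $0<\epsilon\le1$, there is a randomized polynomial-time algorithm for MC-BAF with expected cost at most $(2+\epsilon)\mathrm{OPT}$.*

*Proof.* The value $\max\{p_{\max},\sum_ic_i\}$ is a lower bound within a factor $|J|+1$ of $\mathrm{OPT}$. By trying its successive doublings, we may assume that we know a value $G$ with $\mathrm{OPT}\le G\le2\,\mathrm{OPT}$.

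Build $J^+$ with $\tau=\infty$ and $u=\epsilon G/n$, and round its processing times up to multiples of $u$. The rounding adds at most $nu$ to the optimal makespan, as we can delay the $k$th job in starting order by $(k-1)u$. By Lemma 1(b), the optimal makespan $Z^*$ is now at most $\mathrm{OPT}+2\epsilon G\le3G$.

Call a job *long* if its largest processing time exceeds $\epsilon^{13}G$. Theorem 7, applied to one machine with base time $0$, schedules the other jobs with expected makespan $Z^*+O(\epsilon G)$.

We schedule the long jobs optimally. For a given choice of parents, consider the play in which the parent of $t$ takes the block of $t$ in round $t+1$, and in every round each job then buys just the length it lacks. This play is valid, and its cost is the total length of the final blocks. By induction, its blocks are no longer than those of any valid simple play with the same parents. By Lemma 2, the best choice of parents therefore gives an optimal schedule.

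We choose the parents in order by dynamic programming, keeping only plays of cost at most $3G$. In round $t$, a job that has not yet received the block of a retired job owns length exactly $p_j(t)$. Every other unretired job owns more than $\epsilon^{13}G$, so there are at most $3\epsilon^{-13}$ of them. A state records $t$, these jobs, their lengths, and the cost so far. All lengths and costs are multiples of $u$, so there are $(2n/\epsilon)^{O(\epsilon^{-13})}$ states.

Concatenate the two schedules and apply Lemma 1(a). The expected cost is at most $2Z^*+O(\epsilon G)=(2+O(\epsilon))\mathrm{OPT}$. It remains to divide $\epsilon$ by a constant. $\square$

If $c_i\ge p_{\max}$ for all $i$, then $\mathrm{OPT}\ge m\,p_{\max}$, and Theorem 7 gives ratio $1+O(m^{-1/13})$. We finish by observing that the makespan objective behaves differently.

We use *hierarchical interval scheduling with three types*, which is NP-complete [11]. Its input consists of integer intervals and machines, each with a type in $\{1,2,3\}$. The question is whether each interval can be assigned to a machine of at least its own type, so that the intervals on each machine are disjoint.

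**Proposition 13.** *For F-shaped jobs on $m$ machines, with $L$ and $m$ part of the input, it is NP-hard to approximate $\max_iC_i$ within any constant factor smaller than $6/5$.*

*Proof.* We may assume that all intervals lie in $\{1,\dots,L-1\}$, with $L$ polynomially bounded. An interval $\{a,\dots,b\}$ of type $k$ becomes a job of height $b$, with processing time $2+k$ at levels $a,\dots,b$ and $0$ below. A machine of type $k$ becomes a machine together with a *blocker* job of height $L$, which has processing time $5$ at level $L$ and $3-k$ below. Finally, add a small $\delta>0$ to all processing times.

Suppose a valid assignment exists. On a machine of type $k$, start its blocker at $0$, and start the $r$th highest of its interval jobs at $3-k+r\delta$. This schedule is feasible and has makespan at most $5+|J|\delta$.

Conversely, suppose the makespan is less than $6$. Then each machine has exactly one blocker, and no machine has two jobs whose intervals meet. If an interval job of type $k'$ shares a machine with a blocker of type $k$, then $(2+k')+(3-k)<6$, so $k'\le k$. This gives a valid assignment. Taking $|J|\delta$ small enough proves the claim. $\square$

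## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

(a) Cut $[0,Z)$ at the starting times of the fee jobs. Fee jobs have maximum height, so no job runs across a cut at any level. A segment that begins with a fee job is at least as long as the corresponding piece.

Give each such segment to the machine of its piece, and give the initial segment to any machine. Concatenate the segments on each machine, delete the fee jobs, and restore the original processing times. The segments of machine $i$ have total length at least $\max\{c_i,C_i\}$, so the cost is at most $Z$.

(b) Take an optimal schedule. Cut the working period of each machine into windows at the multiples of $\tau$. The group of a window consists of the jobs that start in it, together with the fee job of the piece it contains, if any.

Start the fee job at the beginning of the window. List it first, followed by the other jobs in starting order, and delay the $k$th job of the list by $(k-1)u$. This is feasible for the processing times of $J^+$.

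The makespan of the group exceeds the length of the window by at most $p_{\max}$, plus $u$ for each member. The term $p_{\max}$ is not needed for the last window of a machine. All other windows have length $\tau$, so there are at most $\mathrm{OPT}/\tau$ of them. $\square$

### A.2 Proof of Lemma 3

(a) Multiply the constraint of (LP) for $(y,t)$ by $y$, and sum over $y$. The terms of the jobs $j<t$ cancel, because $\mathbb Eo_j=\mathbb Es_j$. What remains on the left is at least $\sum_yy\,\mu(y,t)$, and what remains on the right is $Z$.

For the other two parts, let $e_y\ge0$ be the slack of the constraint for $(y,N+1)$. For any function $f$ on the classes,
$$\sum_yf(y)e_y=\sum_yf(y)b_y+\sum_j\mathbb E\Big[f(o_j)-\sum_{(t,z)\in\Gamma_j}f(z)\Big].\tag{10}$$
Taking $f(x)=x$ gives $\sum_yy\,e_y=Z$.

(b) Take $f(x)=x^{5/4}$. The left side of (10) is at most $\Delta^{1/4}Z=\epsilon^3Z$. Condition on $\Gamma_j$. By Jensen's inequality, the term of job $j$ is at least
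$$\sum_{(t,z)\in\Gamma_j}z\big(s_j^{1/4}-z^{1/4}\big)\ge(1-2^{-1/4})\,s_j^{1/4}r_j,$$
because every secondary request has $z\le s_j/2$. The claim follows from $1-2^{-1/4}>1/7$.

(c) Take $f(x)=x\cdot\mathbf 1[x\ge y]$. The left side of (10) is at most $Z$. Again condition on $\Gamma_j$.

- If $y_j\ge y$, then $f(o_j)=o_j$ has mean $s_j$. The term of $j$ is then non-negative, and $B_j(y,N+1)=0$.
- If $y_j<y$, then every request has $f(z)=0$, and $f(o_j)\ge y\,B_j(y,N+1)$.

This proves the bound for $B$. Since $\mu(y,N+1)=0$, inequality (4) now gives $\sum_j\mathbb EA_j(y,N+1)\le b_y+Z/y\le2Z/y$. $\square$

### A.3 Proof of Lemma 6

Any family of intervals can be two-coloured in polynomial time so that, at each point, the two colour counts differ by at most one. Indeed, let $k_t$ intervals contain the point $t$, and consider the system
$$0\le x_j\le1,\qquad\lfloor k_t/2\rfloor\le\sum_{j:t\in I_j}x_j\le\lceil k_t/2\rceil.$$
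It is satisfied by $x\equiv1/2$. Its matrix is an interval matrix and hence totally unimodular, so every vertex is integral.

Let $\beta\ge0$ be the least integer such that $2^\beta$ is at least the number of jobs. Round each entry of each $\xi_j$ up or down to a multiple of $2^{-\beta}$, keeping the sum equal to $1$ and keeping zeros at zero. Each load $\sum_{j:t\in I_j}\xi_j(y)$ grows by at most $1$.

For $i=\beta,\dots,1$, proceed as follows. Each $\xi_j$ has an even number of entries that are odd multiples of $2^{-i}$; pair them up. For each pair of classes $\{y,y'\}$, two-colour as above the intervals of the jobs in which $y$ and $y'$ are paired. Jobs of one colour move $2^{-i}$ from $y$ to $y'$, and jobs of the other colour move it from $y'$ to $y$.

After this step all entries are multiples of $2^{-i+1}$, and no support has grown. Each load of class $y$ has grown by at most $d_y2^{-i}$. At the end the vectors are integral, and the total increase is at most $d_y+1$. $\square$

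### A.4 Proof of Lemma 9

We use Freedman's inequality [7]. Suppose a martingale starts at $0$, has increments of absolute value at most $R$, and has conditional variances summing to at most $V$. Then its final value exceeds $a$ in absolute value with probability at most $2\exp\big(-a^2/(2V+2Ra)\big)$.

For a fixed round $t$, the sum $Y(t):=\sum_i\chi_i(X_i(t)-\mathbb EX_i(t))$ is the final value of such a martingale, with $V=4R/y$. Since $R\le3y^{-1/12}$,
$$\Pr\big[|Y(t)|>\theta_y-1\big]\le2\exp\big(-\Omega(y^{-1/4})\big).$$

Group the rounds by the integer part of $\sum_i\mathbb EX_i(t)$. This gives at most $4/y+1$ groups, each consisting of consecutive rounds. Let $t'$ and $t''$ be the first and last rounds in the group of $t$. By monotonicity,
$$Y(t')-1\le Y(t)\le Y(t'')+1.$$
A union bound over the first and last rounds of the groups gives
$$\Pr[D>\theta_y]\le O(1/y)\exp\big(-\Omega(y^{-1/4})\big)\le y^7,$$
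because $y\le\epsilon_0^{12}$ and $\epsilon_0$ is small.

Finally, $D\le4/y+\sum_iX_i(t^*)$, where $t^*$ is the last round. The sum has mean at most $4/y$ and variance at most $4R/y$, so $\mathbb ED^2=O(y^{-2})$. By the Cauchy–Schwarz inequality, $\mathbb ED\le\theta_y+O(y^{-1})\,y^{7/2}\le2\theta_y$. $\square$
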